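# The Limits of Perfect Resets for Imitation Under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Espinosa-Dice et al. (2025) bound the imitation gap of reset-based inverse reinforcement learning by $H\epsilon_\Pi$ plus vanishing terms, where $H$ is the horizon and $\epsilon_\Pi$ is the reward-agnostic policy completeness error. They also argue that the best place to reset is the state distribution of the optimal realizable policy. We study the most favorable case for this advice, in which a mixture of the learner's policies reproduces the expert's state-action distribution exactly. Even then, every learner making $2^{o(H)}$ queries can suffer a gap of $(1-o(1))H\epsilon_\Pi$, despite having a generative model, an interactive expert and the true reward. Their bound is therefore optimal, including its constant. We then determine how many deterministic policies the mixture can contain before imitation becomes hard. One is known to be easy, and three are exponentially hard for every learner. With two, polynomially many queries suffice if the learned policy may remember one past state-action pair, while exponentially many are needed if it must be a mixture of Markov policies.

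## 1 Introduction

Resetting a learner to demonstrated states replaces exploration with local search, which can make inverse reinforcement learning (IRL) exponentially cheaper (Swamy et al., 2023). Espinosa-Dice et al. (2025) carry this idea to *misspecified* problems, where the expert $\pi_E$ lies outside the policy class $\Pi$. They reach three conclusions:

1. *With known dynamics*, the imitation gap is controlled by how closely the learner can match the expert's state-action distribution.
2. *With polynomially many interactions*, their algorithm `GUITAR` has gap about $H\epsilon_\Pi$. Here $\epsilon_\Pi$ measures how far $\Pi$ is from being closed under policy improvement.
3. *The reset distribution* should cover the optimal realizable policy $\pi^\star$, ideally with coverage coefficient $C_B=1$.

The first error can be zero while the second is large. The third conclusion suggests that good resets might close the difference, which leads to our question:

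> *If the optimal realizable policy matches the expert perfectly, and we reset to exactly its states, can we imitate efficiently?*

In reinforcement learning the answer is yes. Policy Search by Dynamic Programming (PSDP) competes with any single policy in its class when reset to that policy's states (Bagnell et al., 2003). IRL, however, is a game against an unknown reward. Its solution is in general a *mixture*, which draws one policy per episode. We show that this changes the answer.

> **Contribution 1.** Imitation can require $2^{\Omega(H)}$ queries when a mixture of just three policies in $\Pi$ has exactly the expert's state-action distribution (Theorem 3.2).

The same construction determines how far the guarantee of `GUITAR` can be improved.

> **Contribution 2.** No learner with $2^{o(H)}$ queries improves on the term $H\epsilon_\Pi$ by any constant factor. This holds even when $\pi^\star$ is unique, has zero gap, and is covered with $C_B=1$ (Theorem 4.1).

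Mixtures of two policies behave differently from both neighboring cases.

> **Contribution 3.** For two deterministic policies, we give a polynomial-query algorithm that needs no completeness assumption (Theorem 5.1). Its output uses memory. We prove that memory is necessary for efficiency, although the expert is Markov and the state is fully observed (Theorem 5.2).

The table gives the resulting query complexity of reaching a small constant gap.

| Policies in the matching mixture | Output is a mixture of Markov policies | Output may use memory |
|---|---|---|
| 1 | polynomial (Bagnell et al., 2003) | polynomial |
| 2 | **exponential** | **polynomial** |
| 3 or more | **exponential** | **exponential** |

## 2 Related Work

**Reinforcement Learning.** Jia et al. (2023) show that agnostic policy learning is hard even with expert feedback, without assuming a good reset distribution. The closest lower bounds to ours are those of Krishnamurthy et al. (2025). One allows a generative model but no reset distribution. The other allows resets with constant coverage but no generative model, and Li (2026) obtains such a bound for realizable classes. The bounds in these two papers are stated for proper deterministic learners. Theorems 3.2 and 4.1 grant both kinds of access at once, allow arbitrary outputs, and use resets that *equal* the comparator's state distribution. We borrow from this line of work, and from Sekhari et al. (2021), the idea of hiding an action sequence among many random states and masking it with decoys.

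**Imitation Learning.** Quadratic compounding of errors goes back to Ross and Bagnell (2010). Rohatgi et al. (2025) measure misspecification between trajectory distributions, where the obstacle to a constant approximation factor is computational. We match only per-step distributions, and our obstacle is information-theoretic. Zhang et al. (2026) prove offline lower bounds that grow with a coverage coefficient. Viano et al. (2026) show that reward realizability alone is insufficient for efficient imitation. Sheebaelhamd et al. (2026) learn from several experts by separating the states where they disagree from those where they agree. Our algorithm starts with a similar separation, learned through a general policy class.

**Inverse Reinforcement Learning.** Our algorithm keeps the no-regret reward player of Syed and Schapire (2007) and the expert resets of Swamy et al. (2023) and Espinosa-Dice et al. (2025). It changes the state space over which local search runs.

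## 3 Imitation Learning with Perfect Resets

**Notation.** We consider finite MDPs with horizon $H$, disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$, and at most $A$ actions per state. We write $d_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$, and also for its state marginal. Rewards take values in $[0,1]$ and come from a finite class $\mathcal R$ containing the true reward $r^\star$. The expected total reward is $J(\pi,r)$, and the action-value function is $Q_r^\pi$.

The class $\Pi=\Pi_1\times\dots\times\Pi_H$ is finite and consists of deterministic Markov policies. Its convex hull, formed by averaging action probabilities, is $\overline\Pi$.

**The Optimal Realizable Policy.** Define
$$\mathrm{Gap}(\pi)=\max_{r\in\mathcal R}\big(J(\pi_E,r)-J(\pi,r)\big).$$
We let $\pi^\star$ minimize the gap over mixtures of policies in $\Pi$. Mixtures make the game bilinear, and the guarantee of `GUITAR` is itself stated for a mixture.

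**Definition 3.1 (Matchable Expert).** A Markov expert $\pi_E$ is *$m$-matchable* if some mixture $\pi_{\rm mix}$ of at most $m$ policies in $\Pi$ satisfies $d_h^{\pi_{\rm mix}}=d_h^{\pi_E}$ for every $h$.

Such a mixture has the expert's value under every reward. Moreover, state-action pairs drawn from it have the same law as pairs drawn from the expert. Expert data therefore doubles as offline data that covers the mixture with $C_B=1$.

**Access Model.** The learner knows the states, the actions, $\Pi$ and $\mathcal R$. With one *query* it obtains any one of the following:

- a complete expert trajectory;
- a sample of the next state at any state-action pair;
- the distribution $\pi_E(\cdot\mid s)$ at any state.

It then returns a policy $\hat\pi$, which makes no further queries. Unless stated otherwise, $\hat\pi$ may be randomized, history-dependent and outside $\Pi$. In all our lower bounds the learner is also told $r^\star$. Following Espinosa-Dice et al. (2025), we measure efficiency by interaction rather than running time.

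### 3.1 Imitation with Perfect Resets is Hard

For a budget of $T$ queries and an integer $k$, let
$$\kappa=4(T+1)(k+1)2^{-k}.$$

**Theorem 3.2 (Lower Bound for Three Policies).** *Let $2\le k\le H-3$ and $L=H-k-2$. There is a family of instances sharing $2^{O(H)}$ states, at most three actions, a reward $r^\star$ and a class of size $|\Pi|=6\cdot2^k$, in which every expert is $3$-matchable. For every learner making at most $T$ queries, some instance in the family has*
$$\mathbb E\big[J(\pi_E,r^\star)-J(\hat\pi,r^\star)\big]\ge L\left(\tfrac14-\kappa\right).$$

Taking $k=\lfloor H/2\rfloor$ shows that a gap of order $H$ persists for $2^{\Omega(H)}$ queries.

**Construction.** We describe the MDP with parameters $q\ge2$ and $p\in(0,1]$, since Section 4 reuses it. Let $n=8^kq$ and $X=[q]\times[n]$. The *label* of $x=(z,j)$ is $\ell(x)=z$. The dynamics use permutations $\sigma_{t,a}$ of $X$, for $t\in[k+1]$ and $a\in\{0,1\}$.

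An episode begins in a start state with probability $p$, and in a sink otherwise. From the start state it has four phases.

1. *Write.* Action $z\in[q]$ leads to a uniform $x_0\in X$ with label $z$. One more action, $\bot$, leads to a uniform $x_0\in X$.
2. *Scramble.* For $t=1,\dots,k$, action $v_t\in\{0,1\}$ leads from $x_{t-1}$ to $x_t=\sigma_{t,v_t}(x_{t-1})$. The last state also records $b=v_k$.
3. *Guess.* At $(x_k,b)$, action $y\in[q]$ is *correct* if $y=\ell(\sigma_{k+1,b}(x_k))$. A correct guess leads to the goal $(y,b)$. Any other guess leads to the sink.
4. *Collect.* The episode continues for $L$ steps. Goals and the sink are absorbing and have a single action.

The class $\Pi$ consists of all fixed action sequences $(z,v,y)$, where $z\in[q]\cup\{\bot\}$. The class $\mathcal R$ consists of the indicators of all sets of goals, and $r^\star$ rewards every goal.

An instance has a secret $u\in\{0,1\}^k$ with $u_k=1$. Its two *keys* are $u^1=u$ and the bitwise complement $u^0$. Set $u^b_{k+1}=b$. We require
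$$\sigma_{k+1,u^b_{k+1}}\circ\dots\circ\sigma_{1,u^b_1}=\mathrm{id}\qquad\text{for } b=0,1. \tag{1}$$
Thus the policy $(z,u^b,z)$ always guesses correctly.

**Why Resets Fail.** The expert scrambles at random and can read the correct guess from the state. Policies in $\Pi$ cannot read it, but they can fix it in advance by playing a key. Averaging over $z$ makes their states uniform, and averaging over the two keys makes their actions uniform. The mixture then looks like the expert at every step, and its resets give no help in finding $u$. The proof is in Appendix A.

## 4 Policy Completeness Error is Unavoidable

In our notation, the reward-agnostic policy completeness error of the convex hulls of $\Pi$ and $\mathcal R$ (Espinosa-Dice et al., 2025, Definition 4.2) is
$$\epsilon_\Pi=\frac1H\max_{\pi\in\overline\Pi,\ r\in\operatorname{conv}\mathcal R}\ \sum_{h=1}^He_h(\pi,r),$$
where
$$e_h(\pi,r)=\mathbb E_{s\sim d_h^{\pi_E}}\max_aQ_r^\pi(s,a)-\max_{\pi'\in\Pi_h}\mathbb E_{s\sim d_h^{\pi_E}}Q_r^\pi(s,\pi'(s)).$$
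Their Theorem 4.3 bounds the gap of `GUITAR` by $H\epsilon_\Pi$, plus optimization and regret terms that vanish with more interaction. Since no gap exceeds $H$, the bound is informative for $\epsilon_\Pi\le1$. It is sharp throughout this range.

**Theorem 4.1 (Optimality of the Completeness Term).** *Let $p\in(0,1]$ and $2\le k\le H-3$. There is a family of instances sharing $2^{O(H)}$ states, at most $H+1$ actions, a reward $r^\star$, and classes with $\log|\Pi|,\log|\mathcal R|=O(H)$. In every instance:*

1. *the optimal mixture $\pi^\star$ is unique, and $d_h^{\pi^\star}=d_h^{\pi_E}$ for all $h$;*
2. *$\epsilon_\Pi\le p$.*

*For every learner making at most $T$ queries, some instance in the family has*
$$\mathbb E\big[J(\pi_E,r^\star)-J(\hat\pi,r^\star)\big]\ge p\,(H-k-2)\left(1-\tfrac1H-\kappa\right).$$

The proof is in Appendix B. We draw three consequences.

**The Constant is One.** If $T=2^{o(H)}$, we can choose $k=o(H)$ with $\kappa\to0$. The gap is then at least $(1-o(1))pH\ge(1-o(1))H\epsilon_\Pi$.

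**Coverage Cannot Replace Completeness.** The learner already has samples from the state-action distribution of $\pi^\star$, so $C_B=1$. By uniqueness, there is no other optimal mixture whose states might serve better. This is consistent with Corollary 5.1 of Espinosa-Dice et al. (2025), which compares two bounds that both contain $\epsilon_\Pi$. It shows that this dependence cannot be removed.

**Errors Compound Quadratically.** In these instances, a policy in $\overline\Pi$ agrees with the expert at every step except the guess. Its average one-step total variation error on expert states is therefore at most $p/H$. Every subexponential learner loses about $H^2$ times this amount, which is the classical rate for behavioral cloning.

## 5 When is Local Search Sufficient?

For a $1$-matchable expert, PSDP succeeds without completeness (Lemma D.1). For a $3$-matchable expert, no efficient method does. We now settle the remaining case.

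### 5.1 Efficient IRL for Mixtures of Two Policies

Call a state a *fork* if the two policies disagree there. The action taken at a fork reveals which policy is running, and between forks there is no choice to make. The mixture is therefore a single policy in a larger MDP whose state includes the most recent fork and the action taken there. Expert trajectories provide the correct resets in this larger MDP too.

We do not know the forks, and many pairs of policies may fit the data. Our algorithm, **FO**rk **R**ecall for **T**ractabl**E** imitation (`FORTE`), combines several pairs to find them.

**Finding the Forks.** Let $\lambda$ be a list of pairs from $\Pi^2$. In layer $h$, let $D_\lambda$ be the set of states at which every listed pair disagrees. At any other state, let $\beta_\lambda(s)$ be the common action of the first pair that agrees there. Define
$$W_\lambda=\{(s,a):s\notin D_\lambda,\ a\ne\beta_\lambda(s)\}.$$
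Given the empirical expert distribution $\hat d_h$ and a parameter $\gamma>0$, we choose $\lambda$ to minimize
$$\hat d_h(D_\lambda)+\gamma^{-1}\hat d_h(W_\lambda)+\gamma|\lambda|. \tag{2}$$
Doing so in every layer gives sets $D$ and $W$ and a default action $\beta$.

**Policy Update.** Define a memory by $\omega_1=\varnothing$ and
$$\omega_{h+1}=\begin{cases}(s_h,a_h)&\text{if }s_h\in D,\\ \omega_h&\text{otherwise.}\end{cases}$$
The pairs $(\omega_h,s_h)$ are the states of an MDP. Write $\nu_h^\pi$ for their law under $\pi$. Each ordered pair $(\pi,\pi')\in\Pi^2$ defines a decision rule
$$\psi_{\pi,\pi'}(\omega,s)=\begin{cases}\beta(s)&\text{if }s\notin D,\\ \pi'(s)&\text{if }s\in D\text{ and }\omega=(\tilde s,\tilde a)\text{ with }\tilde a\ne\pi(\tilde s),\\ \pi(s)&\text{otherwise.}\end{cases}$$
We run PSDP over these rules with resets $\nu_h^{\pi_E}$. It may choose a different pair at each step.

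> **Algorithm 1: `FORTE`**
>
> 1. Set $\gamma=\varepsilon/(60H^3)$. Sample expert trajectories and minimize (2) in each layer.
> 2. For $i=1,\dots,I$, where $I=\lceil32H^2\varepsilon^{-2}\ln(2|\mathcal R|)\rceil$:
>    - Let $r_i$ be the average of $\mathcal R$ under the current exponential weights.
>    - Let $\psi_i$ be the output of PSDP for reward $r_i$, with the rules and resets above.
>    - Update the weights with estimates of $J(\pi_E,r)-J(\psi_i,r)$ for all $r\in\mathcal R$.
> 3. Return the uniform mixture of $\psi_1,\dots,\psi_I$.

**Theorem 5.1 (Query Complexity of `FORTE`).** *Let $\varepsilon,\delta\in(0,1)$ and $\gamma=\varepsilon/(60H^3)$. Suppose some mixture $\pi_{\rm mix}$ of two policies in $\Pi$ satisfies $\mathrm{TV}(d_h^{\pi_{\rm mix}},d_h^{\pi_E})\le\gamma^2$ for all $h$. With probability at least $1-\delta$, `FORTE` returns a policy with $\mathrm{Gap}(\hat\pi)\le\varepsilon$. Its number of queries is polynomial in $H$, $A$, $1/\varepsilon$, $\log|\Pi|$, $\log|\mathcal R|$ and $\log(1/\delta)$.*

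The algorithm uses only demonstrations and rollouts from demonstrated states. Its guarantee does not involve $\epsilon_\Pi$, the mixture weights or the number of states. The proof is in Appendix C.1.

### 5.2 Is Memory Necessary?

For a $2$-matchable expert, a mixture of two Markov policies has zero gap. Nevertheless, finding any good mixture of Markov policies can be hard.

**Theorem 5.2 (Lower Bound without Memory).** *There are absolute constants $c,k_0>0$ such that the following holds for $k_0\le k<H$. There is a family of instances sharing a finite state space, two actions, a reward $r^\star$ and a class with $\log|\Pi|=O(k^2)$, in which every expert is $2$-matchable. Consider any learner that makes at most $2^{k/3}$ queries and returns a mixture of arbitrary Markov policies. Some instance in the family has*
$$\mathbb E\big[J(\pi_E,r^\star)-J(\hat\pi,r^\star)\big]\ge c\,\frac{H-k}{k}.$$

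With $k=\lfloor H/2\rfloor$, such a learner needs $2^{\Omega(H)}$ queries to reach a small constant gap. With $k=\Theta(\log H)$, any polynomial budget leaves a gap of $\Omega(H/\log H)$. The theorem applies to `GUITAR` with any Markov policy optimizer. By contrast, `FORTE` reaches any constant gap on these instances with polynomially many queries.

The proof, in Appendix C.2, turns a two-query dictatorship test (see Khot et al., 2007) into an MDP. Each state displays many noisy coordinates, and a Markov policy scores well only by copying the same coordinate throughout. The environment punishes this for every coordinate except a secret one. A policy with memory can change coordinates without losing score, so it never needs the secret.

## 6 Discussion

Resets to the optimal realizable policy suffice when it is a single member of the class. When it is a mixture, they can leave the entire completeness error in place. Per-step distributions lose the information about which actions belong together. In Theorem 4.1, for instance, one complete episode of $\pi^\star$ from the start state would reveal a key, while subexponentially many of its state-action pairs do not. This is a reason to keep offline data as whole episodes.

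Our lower bounds already allow stochastic outputs, but Theorem 5.1 requires the two matching policies to be deterministic. We do not know whether mixtures of two stochastic policies are tractable. The states in Theorem 5.2 have $2^{\Theta(k)}$ bits, and a smaller example would be of interest. Finally, `FORTE` searches over $\Pi$, and we make no claim about its running time.

## A Proofs of Section 3

We use two experts. Both play independent fair bits while scrambling.

- **Expert I** (for $q=2$) writes $1,2,\bot$ with probabilities $\frac14,\frac14,\frac12$. It guesses correctly if $b=1$, and guesses $1$ if $b=0$.
- **Expert II** writes a uniform $z\in[q]$ and always guesses correctly.

### A.1 Lemmas of Theorem 3.2

**Lemma A.1 (Exact Matching).** *Expert I is matched by the mixture of $(1,u^1,1)$, $(2,u^1,2)$ and $(\bot,u^0,1)$ with weights $\frac14,\frac14,\frac12$. Expert II is matched by the uniform mixture of the $2q$ policies $(z,u^b,z)$.*

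*Proof.* Condition on beginning in the start state. In both cases the first action has the expert's law.

Under either mixture, the index $b$ of the key is a fair bit, and $x_0$ is uniform given $b$. Permutations preserve uniformity, so every $x_t$ is uniform given $b$. Since $u_t^0\ne u_t^1$, the pair $(x_{t-1},v_t)$ is uniform on $X\times\{0,1\}$, and so is $(x_k,b)$. The same holds under the experts.

By (1), each policy $(z,u^b,z)$ guesses correctly, while $(\bot,u^0,1)$ guesses $1$. So the guess is the same function of $(x_k,b)$ under each mixture as under its expert. The later distributions are determined by this one. ∎

A *random instance* has a uniform secret $u$, and permutations that are uniform subject to (1). The two constraints in (1) involve disjoint sets of permutations. We say that $\sigma_{t,a}$ *belongs to* the key $u^b$ if $a=u_t^b$.

**Lemma A.2 (The Keys Stay Hidden).** *Train a learner with at most $T$ queries on a random instance with either expert. Then run its output once from the start state. With $B=(T+1)(k+1)$, the probability of a correct guess is at most $1/q+3B2^{-k}$.*

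*Proof.* We use the transcript-counting method of Patarin (2008). Assume $B\le2^k$, since the claim is otherwise trivial. Let $N=|X|$.

Each query, and the test episode, can be simulated without knowing $u$ by at most $k+1$ evaluations of the form $\sigma_{t,a}(x)$. The whole experiment is thus a randomized procedure making at most $B$ distinct evaluations. In the *ideal* experiment, we answer these with independent uniform elements of $X$.

Record an evaluation $\sigma_{t,a}(x)=x'$ as an edge of type $(t,a)$ from vertex $(t-1,x)$ to vertex $(t\bmod(k+1),x')$. The *transcript* is the sequence of these edges.

*Step 1: success in the ideal experiment.* At most $2B$ vertices appear in the transcript. In the test episode, the vertex $(0,x_0)$ is new except with probability $2B/n$. From a new vertex, the next evaluation is fresh, and its answer is new except with probability $2B/N$. If $(k,x_k)$ is new, the correct guess is uniform and independent of the learner's guess. The ideal success probability is therefore at most
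$$1/q+2B(k+1)/n\le1/q+2B^2/n.$$

*Step 2: good transcripts.* A *collision* occurs when an answer is a vertex that has already appeared. A transcript *exposes* $u$ if it contains a directed path of $k+1$ edges that all belong to the same key. It is *good for $u$* if it has no collision and does not expose $u$.

In the ideal experiment, a collision has probability at most $2B^2/N$. Without collisions, the graph is acyclic and every in-degree is at most one. Each edge then ends at most one path of length $k+1$. Such a path has one edge for each $t$, so it exposes at most one secret. The ideal transcript is independent of $u$, so it is good except with probability $2B^2/N+B2^{1-k}$.

*Step 3: good transcripts are almost as likely in the real experiment.* Fix $u$, the procedure's coins, and a transcript that is good for $u$. Consider the $e$ edges belonging to one key $u^b$. They form $P\le B$ vertex-disjoint paths, each with at most $k$ edges. Each path thus has at most one vertex $(t,\cdot)$ for each $t$.

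We can generate this key's permutations as $\sigma_{t,u_t^b}=g_t\circ g_{t-1}^{-1}$, where $g_0,\dots,g_k$ are independent uniform permutations and $g_{k+1}=g_0$. For distinct $c_1,\dots,c_P\in X$, consider the event that $g_t(c_j)=x$ for every $j$ and every vertex $(t,x)$ of path $j$.

This event prescribes $e+P$ compatible values, so it has probability at least $N^{-(e+P)}$. It implies that all $e$ edges are present. Different choices of $(c_j)$ give disjoint events. The edges are therefore present with probability at least
$$\frac{N(N-1)\cdots(N-P+1)}{N^{e+P}}\ge N^{-e}\left(1-\frac{B^2}{2N}\right).$$
The permutations of the two keys are independent. Hence the transcript's real probability is at least $1-B^2/N$ times its ideal probability.

*Step 4: conclusion.* Sum over good transcripts that end in an incorrect guess, and average over $u$ and the coins. The real success probability is at most
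$$\frac1q+\frac{2B^2}{n}+\frac{3B^2}{N}+B2^{1-k}\le\frac1q+3B2^{-k}.$$
The last inequality uses $B\le2^k$, $N\ge n\ge2\cdot8^k$ and $k\ge2$. ∎

### A.2 Proof of Theorem 3.2

Take $q=2$, $p=1$ and Expert I, which is $3$-matchable by Lemma A.1. It guesses correctly with probability $3/4$, so its value is $3L/4$. By Lemma A.2, the learner's expected value on a random instance is at most $L(1/2+\kappa)$. The same bound holds for some fixed instance. ∎

## B Proof of Theorem 4.1

Take $q=H$, $L=H-k-2$ and Expert II.

**Uniqueness.** For $v\in\{0,1\}^k$, let
$$\sigma_v=\sigma_{k+1,v_k}\circ\sigma_{k,v_k}\circ\dots\circ\sigma_{1,v_1}.$$
Call an instance *generic* if, whenever $v$ is not a key, $\sigma_v$ maps no block $\{z\}\times[n]$ onto a block. Our family consists of the generic instances.

If $v$ is not a key, then between $1$ and $k-1$ factors of $\sigma_v$ belong to the key $u^{1-v_k}$. In a random instance, these factors are independent, uniform, and independent of the other factors. Thus $\sigma_v$ is uniform. A random instance fails to be generic with probability at most
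$$2^kq^2\binom{qn}{n}^{-1}\le2^kq^22^{-n}\le2^{-k}.$$

Every gap is nonnegative because $0\in\mathcal R$, and the mixture in Lemma A.1 has gap zero. Any mixture with gap zero reaches each of the $2q$ goals with probability at least $p/(2q)$. Every policy in its support must therefore always guess correctly.

In a generic instance, the only such policies are the $2q$ policies $(z,u^b,z)$. They reach different goals, so each must have weight $1/(2q)$. This proves item 1.

**Completeness Error.** Fix $\pi\in\overline\Pi$ and $r\in\operatorname{conv}\mathcal R$, so that $0\le r\le r^\star$. We bound $e_h=e_h(\pi,r)$ phase by phase.

- At the write step, only one state offers a choice, and $\Pi_1$ contains every action there. Thus $e_1=0$.
- At a scramble step, the larger of the two action values is at most their sum. Comparing with the constant action $0$ gives $e_h\le\mathbb E\,Q_r^\pi(s,1)$. Outside the sink, the expert's state is uniform on $X$. The later actions of $\pi$ do not depend on that state, so its guess is correct with probability $1/q$. Thus $e_h\le pL/q$.
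- At the guess step $e_h\le pL$, and afterwards $e_h=0$.

Summing gives $H\epsilon_\Pi\le pL(1+k/H)\le p(L+k)\le pH$. This proves item 2.

**Imitation Gap.** The expert's value is $pL$. By Lemma A.2, a random instance is generic and the learner guesses incorrectly with probability at least
$$1-1/H-3B2^{-k}-2^{-k}\ge1-1/H-\kappa.$$
Hence some generic instance has at least this failure probability from the start state. Multiplying by $pL$ finishes the proof. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

Let $\pi^0,\pi^1$ be the policies in $\pi_{\rm mix}$, and let $F=\{s:\pi^0(s)\ne\pi^1(s)\}$ be the true set of forks.

**Lemma C.1 (Learned Forks).** *Using $O(\gamma^{-5}\log(2H|\Pi|/\delta))$ expert trajectories, the following holds with probability at least $1-\delta/3$. For every $h$ and both $\pi\in\{\pi_E,\pi_{\rm mix}\}$,*
$$d_h^\pi(W)\le2\gamma\qquad\text{and}\qquad d_h^\pi(D\setminus F)\le4\gamma.$$

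*Proof.* There are at most $(1+|\Pi|^2)^{1/\gamma}$ lists of length at most $1/\gamma$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$, the empirical probabilities of $W_\lambda$ and $D_\lambda\setminus F$ are accurate to $\gamma^2$ for all these lists and all layers.

Fix a layer and its minimizer $\lambda$. The empty list has objective $1$ in (2). Therefore $|\lambda|\le1/\gamma$ and $\hat d_h(W_\lambda)\le\gamma$.

Let $\lambda^\circ$ be the list containing only $(\pi^0,\pi^1)$. The set $W_{\lambda^\circ}$ has probability zero under the mixture, so $\hat d_h(W_{\lambda^\circ})\le2\gamma^2$. Appending this pair to $\lambda$ replaces $D_\lambda$ by $D_\lambda\cap F$, and adds only elements of $W_{\lambda^\circ}$ to $W_\lambda$. Minimality gives
$$\hat d_h(D_\lambda\setminus F)\le\gamma^{-1}\hat d_h(W_{\lambda^\circ})+\gamma\le3\gamma.$$
Passing from $\hat d_h$ to either population distribution adds at most $2\gamma^2\le\gamma$ to each bound. ∎

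We condition on this event from now on.

**Lemma C.2 (Resets with Memory).** *For every $h$, $\mathrm{TV}(\nu_h^{\pi_E},\nu_h^{\pi_{\rm mix}})\le5H\gamma$.*

*Proof.* If $s_h\in D$, then $(\omega_{h+1},s_{h+1})$ is generated from $(s_h,a_h)$ by a fixed Markov kernel $\mathcal K_h$. If $s_h\notin D$ and $a_h=\beta(s_h)$, it is generated from $(\omega_h,s_h)$ by another fixed kernel $\mathcal K_h'$. So for any policy $\pi$,
$$\Big\|\nu_{h+1}^\pi-\mathcal K_h\big(d_h^\pi|_{s\in D}\big)-\mathcal K_h'\big(\nu_h^\pi|_{s\notin D}\big)\Big\|_1\le2d_h^\pi(W),$$
where the restricted measures are not normalized. Markov kernels do not increase $\ell_1$ distance. Hence
$$\|\nu_{h+1}^{\pi_E}-\nu_{h+1}^{\pi_{\rm mix}}\|_1\le\|\nu_h^{\pi_E}-\nu_h^{\pi_{\rm mix}}\|_1+2\gamma^2+8\gamma.$$
The laws agree at $h=1$, so their $\ell_1$ distance never exceeds $10H\gamma$. ∎

Let $\psi^\circ$ be the policy that, independently at each step, draws $z\in\{0,1\}$ with the mixture's weights and applies $\psi_{\pi^z,\pi^{1-z}}$. It is Markov in $(\omega,s)$.

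**Lemma C.3 (The Mixture as One Policy).** *The trajectory laws of $\psi^\circ$ and $\pi_{\rm mix}$ are within total variation distance $6H\gamma$.*

*Proof.* Run both with the same environment randomness, and let $z$ be the mixture's draw. Let $\psi^\circ$ use this same $z$ at its first visit to $D$. This is a valid coupling, because until then it plays $\beta$ and its trajectory is independent of $z$.

Suppose the mixture's trajectory avoids $W$ and $D\setminus F$. By Lemma C.1, this has probability at least $1-6H\gamma$. We check by induction that the two trajectories agree.

Outside $D$, both play $\beta$. At the first visit to $D$, both follow $\pi^z$. At any later visit, the memory is $(\tilde s,\pi^z(\tilde s))$ for some $\tilde s\in F$. Both $\psi_{\pi^0,\pi^1}$ and $\psi_{\pi^1,\pi^0}$ then follow $\pi^z$. ∎

**Policy Update.** Lemmas C.2 and C.3 give, for every $h$ and every reward $r$,
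$$\mathrm{TV}(\nu_h^{\pi_E},\nu_h^{\psi^\circ})\le11H\gamma,\qquad J(\pi_E,r)-J(\psi^\circ,r)\le H\gamma^2+6H^2\gamma\le7H^2\gamma.$$

PSDP proceeds backwards in $h$. At step $h$, it draws $O(H^2\gamma^{-2}\log(2IH|\Pi|/\delta))$ fresh expert trajectories and computes $(\omega_h,s_h)$ for each. From each such state, it tries every action once and continues with the rules already chosen. It then selects the rule with the best average return.

By Hoeffding's inequality, with probability at least $1-\delta/3$, every selection in every round is $\gamma$-optimal under $\nu_h^{\pi_E}$. Write $G_i(r)=J(\pi_E,r)-J(\psi_i,r)$. Lemma D.1 yields
$$G_i(r_i)\le7H^2\gamma+H\gamma+22H^3\gamma\le30H^3\gamma=\varepsilon/2.$$

**Reward Update.** In each round, use $O(H^2\varepsilon^{-2}\log(2I|\mathcal R|/\delta))$ episodes of the expert and of $\psi_i$. With probability at least $1-\delta/3$, these estimate every $G_i(r)$ to within $\varepsilon/8$. By Lemma D.2, the average regret on the estimates is at most $\varepsilon/4$. Therefore
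$$\mathrm{Gap}(\hat\pi)=\max_{r\in\mathcal R}\frac1I\sum_iG_i(r)\le\frac1I\sum_iG_i(r_i)+\frac\varepsilon4+2\cdot\frac\varepsilon8\le\varepsilon.$$
Each rollout costs at most $H$ queries, so the total is polynomial. ∎

### C.2 Proof of Theorem 5.2

**Construction.** Let $K=\lceil2^{k/2}\rceil$, and let $i\in[K]$ be secret. Actions are signs. At steps $t\le k$, the state is a pair $(y_t,w_t)$.

The vector $y_1$ is uniform on $\{\pm1\}^K$, and
$$y_{t+1,j}=\eta_t\,\xi_{t,j}\,y_{t,j}.$$
Here all the signs $\eta_t$ and $\xi_{t,j}$ are independent, with $\mathbb E\eta_t=0$ and $\mathbb E\xi_{t,j}=1/2$.

The *record* $R_t$ is the history $(y_\tau,a_\tau,\eta_\tau)_{\tau<t}$, with coordinate $i$ of every $y_\tau$ overwritten by $+1$. It is a string of $(t-1)(K+2)$ signs. The state carries it in a *name* $w_t=E_t(R_t,\zeta_t)$. Here $\zeta_t\in\{\pm1\}^{2k}$ is a fresh uniform pad, and $E_t$ is a fixed permutation of the sign strings of the appropriate length. Since $E_t^{-1}$ recovers a record from any name, this defines Markov transitions at every state.

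After action $a_k$, define the *score* as the fraction of steps $t<k$ with $a_{t+1}=\eta_ta_t$. Say that coordinate $j$ was *copied* if $a_ty_{t,j}$ is the same for all $t\le k$.

- If some $j\ne i$ was copied, the next state is a sink.
- Otherwise, it is a goal with probability equal to the score, and the sink with the remaining probability.

Both states are absorbing with a single action, and the goal pays $1$ for each of the last $H-k$ steps.

For $t\le k$, the class $\Pi_t$ consists of the $2K$ rules $\pm y_{t,j}$. The expert plays a fair sign at step $1$. At each step $2\le t\le k$, it reads $\eta_{t-1}a_{t-1}$ from the record and plays this sign with probability $3/4$.

**The Expert is 2-Matchable.** Consider the mixture that draws a fair sign $z$ and always plays $a_t=zy_{t,i}$. Its first action is fair given the state. For $t\ge2$,
$$a_t=\xi_{t-1,i}\,\eta_{t-1}a_{t-1},\qquad y_{t,i}=za_t.$$

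The signs $z$, $a_1$, $(y_{1,j})_{j\ne i}$ and all the noise signs are independent. The record $R_t$ and the coordinates $(y_{t,j})_{j\ne i}$ are functions of these signs that involve neither $z$ nor $\xi_{t-1,i}$. Given all of these signs except $z$, the remaining coordinate $y_{t,i}$ is uniform. Hence $\xi_{t-1,i}$ is independent of the state $(y_t,w_t)$.

The mixture's action given the state therefore has the expert's law. By induction on $t$, their state-action distributions agree.

Under the mixture, the expected score is $3/4$. A coordinate $j\ne i$ is copied exactly when $\xi_{t,j}=\xi_{t,i}$ for all $t<k$. Since $\sqrt2\cdot\frac58<1$, the expert reaches the goal with probability at least
$$\tfrac34-K\left(\tfrac58\right)^{k-1}=\tfrac34-2^{-\Omega(k)}. \tag{3}$$

**Removing the Secret.** Draw $i$ and all the $E_t$ independently and uniformly. Train the learner with $T\le2^{k/3}$ queries and run its output once. At most $B=(T+1)k$ names occur. We modify this experiment twice.

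First, replace the permutations by a table. Whenever the environment creates a state, it draws a uniform name and stores the record under that name. Whenever the learner presents an unseen name, the environment stores a uniform record under it. Attach a uniform pad to each entry. This procedure agrees with sampling the permutations lazily until a newly drawn name or pad repeats an earlier one. That has probability at most $2B^22^{-2k}$.

Second, stop overwriting coordinate $i$, and move to the sink whenever *any* coordinate was copied. Call this the *null* experiment. It does not depend on $i$.

Under shared randomness, the second change affects no answer until the null experiment evaluates a final transition at which $i$ is the only copied coordinate. At most $T+1$ final transitions are evaluated, and each singles out at most one coordinate. So this has probability at most $(T+1)/K$.

The learner's probabilities of reaching the goal in the real and null experiments thus differ by at most
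$$2B^22^{-2k}+(T+1)/K=2^{-\Omega(k)}. \tag{4}$$

**Markov Policies in the Null Experiment.** No state is visited twice in an episode, so every mixture of Markov policies is equivalent to a mixture of deterministic ones. Fix a deterministic policy $a_t=f_t(y_t,w_t)$.

In the test episode, each $y_t$ is uniform and the names are fresh uniform strings. Expanding the Boolean functions $f_t$ in the Fourier basis gives
$$c_t:=\mathbb E[\eta_ta_ta_{t+1}]=\sum_{S\subseteq[K],\ |S|\text{ odd}}2^{-|S|}\hat f_t(S)\hat f_{t+1}(S). \tag{5}$$
Terms involving a name vanish because names are fresh. Terms with even $|S|$ vanish on averaging over $\eta_t$.

Let $\theta_t$ be the total squared Fourier mass of $f_t$ outside degree one. Applying $xy\le(x^2+y^2)/2$ to each term of (5) gives
$$c_t\le\frac12\sum_{\tau\in\{t,t+1\}}\left(\frac{1-\theta_\tau}2+\frac{\theta_\tau}8\right)=\frac12-\frac3{16}(\theta_t+\theta_{t+1}).$$
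Let $\Lambda=\sum_{t<k}(\frac12-c_t)$, a sum of nonnegative terms. Then
$$\sum_{t\le k}\theta_t\le\frac{16}3\Lambda,\qquad\mathbb E[\text{score}]=\frac34-\frac{\Lambda}{2(k-1)}.$$
Set $c_0=3/(128C)$, where $C\ge1$ is the constant of Theorem D.3.

*Case 1: $\Lambda\ge c_0$.* The probability of reaching the goal is at most the expected score, which is at most $\frac34-\frac{c_0}{2k}$.

*Case 2: $\Lambda<c_0$.* Theorem D.3 gives signed input coordinates $g_t$ with
$$\sum_t\Pr[f_t\ne g_t]\le C\sum_t\theta_t\le\tfrac18.$$
Also $c_t\ge\frac12-\Lambda>\frac38$ for each $t<k$. Therefore
$$\mathbb E[\eta_tg_tg_{t+1}]\ge c_t-\tfrac14>0.$$
By (5) applied to the $g_t$, this forces $g_t$ and $g_{t+1}$ to be the same coordinate of $y$ with the same sign. So the policy copies one coordinate with probability at least $7/8$, and reaches the goal with probability at most $1/8$.

**Final Result.** In both cases, the goal is reached in the null experiment with probability at most $\frac34-\frac{c_0}{2k}$. By (3) and (4), the expected gap on a random instance is at least
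$$(H-k)\left(\frac{c_0}{2k}-2^{-\Omega(k)}\right).$$
For large $k$, this is at least $c_0(H-k)/(4k)$. The same bound holds for some fixed instance. ∎

## D Useful Lemmas

**Lemma D.1 (PSDP Guarantee; Bagnell et al., 2003).** *Fix an MDP with rewards in $[0,1]$, state distributions $\nu_h$, and sets $\Psi_h$ of decision rules. Suppose a deterministic Markov policy $\hat\psi$ satisfies, for every $h$,*
$$\mathbb E_{x\sim\nu_h}Q^{\hat\psi}(x,\hat\psi(x))\ge\max_{\psi\in\Psi_h}\mathbb E_{x\sim\nu_h}Q^{\hat\psi}(x,\psi(x))-\gamma.$$
*Let $\psi^\circ$ be a Markov policy whose rule at each step $h$ lies in the convex hull of $\Psi_h$, and let $\nu_h^\circ$ be its state distribution. Then*
$$J(\psi^\circ)-J(\hat\psi)\le H\gamma+2H\sum_h\mathrm{TV}(\nu_h,\nu_h^\circ).$$

*Proof.* By the performance difference lemma (Kakade and Langford, 2002), the left side equals
$$\sum_h\mathbb E_{x\sim\nu_h^\circ,\ a\sim\psi^\circ(x)}\big[Q^{\hat\psi}(x,a)-Q^{\hat\psi}(x,\hat\psi(x))\big].$$
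The integrand lies in $[-H,H]$. Replacing $\nu_h^\circ$ by $\nu_h$ changes term $h$ by at most $2H\,\mathrm{TV}(\nu_h,\nu_h^\circ)$, and the resulting term is at most $\gamma$. ∎

**Lemma D.2 (Exponential Weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *Over $I$ rounds with $|\mathcal R|$ options and gains in $[-H,H]$, suitably tuned exponential weights has average regret at most $2H\sqrt{\ln|\mathcal R|/(2I)}$.*

**Theorem D.3 (Friedgut, Kalai and Naor, 2002; see O'Donnell, 2014, Section 2.5).** *There is an absolute constant $C\ge1$ with the following property. If $f:\{\pm1\}^d\to\{\pm1\}$ satisfies $\sum_{j=1}^d\hat f(\{j\})^2\ge1-\theta$, then there are a coordinate $j$ and a sign $z$ such that $\Pr[f(x)\ne zx_j]\le C\theta$ for uniform $x$.*
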